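\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{Efficient Drift Estimation for Discretely Observed Reflected Stochastic Processes at Every Sampling Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion reflected at two barriers is sampled $n$ times with step $h$. Han and Zhang obtained asymptotic normality of a least squares drift estimator when the drift is smooth, the two regulators are observed, and $h$ tends to zero faster than $n^{-1/2}$. We prove that the maximum likelihood estimator is asymptotically normal and efficient whenever $n\to\infty$ and $nh\to\infty$, whether the step vanishes, stays bounded or diverges, and whether or not the regulators are observed. The drift need only be bounded and measurable in the state. If $h\to0$, the regulators carry no additional information to first order. If $h\to\infty$, then under a constant rank condition they keep up to two coordinates of the parameter at rate $\sqrt{nh}$, while the others have rate $\sqrt n$; we compute the information in both blocks. We also show that the sharp step condition for least squares is $nh^3\to0$, and give an explicit efficient high-frequency estimator that needs neither this condition nor the regulators.
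\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Let $W$ be a standard Brownian motion on a filtered probability space, and let $a<b$ and $\sigma>0$ be known. We consider the reflected equation
\begin{equation}\label{model}
\dd X_t=f(X_t,\theta)\dd t+\sigma\dd W_t+\dd L_t-\dd R_t,\qquad X_0=x\in[a,b].
\end{equation}
The regulators $L$ and $R$ keep $X$ in $[a,b]$. They are continuous and nondecreasing, start at zero, and grow only on $\{X=a\}$ and $\{X=b\}$ respectively. The true parameter $\theta_0$ lies in a bounded open set $\Theta\subset\R^d$. Put $K=(L,R)^\top$, $t_k=kh$ with $h=h_n$, and $T=nh$. We study two observation schemes:
\[
\text{(R)}\quad (X_{t_k},K_{t_k})_{0\le k\le n},\qquad\qquad \text{(S)}\quad (X_{t_k})_{0\le k\le n}.
\]
Both arise for a queue with a finite buffer. There $L$ and $R$ represent cumulative idleness and cumulative loss \cite{Harrison}, which may or may not be recorded.

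Han and Zhang \cite{HZ} treat scheme (R) with $d=1$. Writing $\delta$ for the increment over $[t_k,t_{k+1}]$, their nonlinear least squares estimator (NLSE) $\theta_n^{\rm LS}$ minimizes
\[
\Psi_n(\theta)=\frac1{nh^2}\sum_{k=0}^{n-1}\big|\delta X_{t_k}-f(X_{t_k},\theta)h-\delta L_{t_k}+\delta R_{t_k}\big|^2 .
\]
Their main theorem states that $\sqrt{nh}(\theta_n^{\rm LS}-\theta_0)\Rightarrow\mathcal N(0,\sigma^2G^{-1})$, with $G$ as in \eqref{GJH} below. It assumes that $f$ is smooth, that $nh\to\infty$, and that $nh^{1+2\alpha}\to0$ with $\alpha<1/2$. The last condition forces $nh^2\to0$.

Continuous observation of reflected processes is studied in \cite{Bo,HZc}. For the reflected Ornstein--Uhlenbeck process in scheme (S) with a fixed step, moment estimators are shown to be asymptotically normal in \cite{HLLS,HX}. Wang \cite{Wang} proves local asymptotic normality (LAN) in scheme (S) with a fixed step, in a nonparametric class of $C^1$ drifts vanishing at the barriers. Without reflection, maximum likelihood at a fixed step goes back to \cite{DCF}, and LAN as $h\to0$ is due to Gobet \cite{Gobet}. The programme of following one model through vanishing, fixed and diverging steps comes from Duval and Hoffmann \cite{DH}. They carry it out for a compound Poisson process, with a growth restriction on a diverging step.

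Let $\mathcal L_n$ be the likelihood of the available data. We study the maximum likelihood estimator (MLE)
\[
\hat\theta_n\in\arg\max_{\theta\in\overline\Theta}\mathcal L_n(\theta),
\]
and prove that it is asymptotically normal and efficient in both schemes and at all three time scales. In particular, the limit law of \cite{HZ} is attained without regulators, without continuity of $f$ in $x$, and however slowly $h$ tends to zero. The most delicate case is scheme (R) with $h\to\infty$, where two rates coexist. We know of no earlier efficiency result for scheme (R) with a fixed or diverging step.

Several of our tools are classical. We obtain the score by conditioning the score of the whole path, as in \cite{LY}. We treat the MLE by the method of Ibragimov and Has'minskii \cite{IH}, and derive LAN from quadratic mean differentiability as in \cite{Swensen}. The martingale representation of the regulators is known \cite{Williams,GW}. The main new step is Lemma \ref{lemscore}, an expansion of the score over a long interval that is accurate even in directions where its leading term vanishes. Its proof uses Nagaev's spectral method \cite{Nagaev}.

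Section \ref{sec2} states the results, Section \ref{sec3} gives two examples, Section \ref{sec4} contains the proofs, and Section \ref{sec5} discusses what is left open.

\section{Main Results}\label{sec2}

\subsection{Notation and Assumptions}

Let $\mathbb B$ be the space of bounded Borel functions on $[a,b]$ with the supremum norm, and write $f_\theta=f(\cdot,\theta)$. A dot denotes differentiation in $\theta$, $\partial_e$ the $\theta$-derivative in the direction $e$, and a prime differentiation in the state. For $f_\theta\in\mathbb B$, Girsanov's theorem gives a unique weak solution of \eqref{model}, with law $\PP_{\theta,x}$. Unless indicated otherwise, probabilities refer to $\theta_0$ and a fixed initial point. The invariant density is
\[
\pi_\theta(y)\propto\exp\Big(\frac2{\sigma^2}\int_a^yf_\theta(u)\dd u\Big).
\]
(The exponent is printed with the opposite sign in \cite{HZ}.) Let $\Pi_\theta$ be its distribution function and let $\pi_\theta[g]=\int_a^b g\pi_\theta$. Define
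\[
\rho(\theta)=\frac{\sigma^2}2\begin{pmatrix}\pi_\theta(a)\\ \pi_\theta(b)\end{pmatrix},\qquad
v_\theta=\frac1{\pi_\theta}\begin{pmatrix}-\pi_\theta(a)(1-\Pi_\theta)\\ \pi_\theta(b)\Pi_\theta\end{pmatrix},\qquad
\Sigma(\theta)=\sigma^2\pi_\theta[v_\theta v_\theta^\top].
\]
By Lemma \ref{lemconc}, $\rho$ and $\Sigma$ are the long-run mean and covariance of $K$ per unit time. The components of $v_\theta$ are linearly independent, so $\Sigma$ is positive definite. At $\theta_0$, put
\begin{equation}\label{GJH}
G=\pi[\dot f\dot f^\top],\qquad J=\int_a^b\frac{\dot\pi\dot\pi^\top}{\pi},\qquad
H_{ij}=\frac12\tr\big(\Sigma^{-1}\partial_i\Sigma\,\Sigma^{-1}\partial_j\Sigma\big).
\end{equation}
Let $I_h$ be the Fisher information at $\theta_0$ of one transition of the scheme in use, averaged over a starting point with density $\pi_{\theta_0}$.

We use the following conditions.
\begin{enumerate}[i.]
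\item\label{A1} The map $\theta\mapsto f_\theta$ is $C^1$ from a neighbourhood of $\overline\Theta$ into $\mathbb B$.
\item\label{A2} $G$ is positive definite. For $\theta\in\overline\Theta\setminus\{\theta_0\}$, $f_\theta$ and $f_{\theta_0}$ differ on a set of positive Lebesgue measure.
\item\label{A3} $n\to\infty$ and $T=nh\to\infty$.
\item\label{A4} The $2\times d$ matrix $\dot\rho$ has constant rank $q\in\{0,1,2\}$ on a neighbourhood of $\overline\Theta$.
\end{enumerate}
Condition \ref{A4} is used only in case (c) below. By the rank theorem, it provides near each point $C^1$ coordinates $(\eta,\beta)\in\R^q\times\R^{d-q}$ in which $\rho$ depends on $\eta$ alone.

Every sequence of steps has a subsequence that is bounded or diverges, so we distinguish three cases. For each we define local coordinates $\chi$, a rate $\varphi_n$, a distance $D_n$ and an information matrix $\I_n$.
\begin{enumerate}[(a)]
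\item \emph{Either scheme, $\sup_n h<\infty$.} Take $\chi(\theta)=\theta$ and
\[
\varphi_n=T^{-1/2},\qquad D_n^2(\theta_1,\theta_2)=T|\theta_1-\theta_2|^2,\qquad \I_n=I_h/h .
\]
\item \emph{Scheme (S), $h\to\infty$.} Take $\chi(\theta)=\theta$ and
\[
\varphi_n=n^{-1/2},\qquad D_n^2(\theta_1,\theta_2)=n|\theta_1-\theta_2|^2,\qquad \I_n=J .
\]
\item \emph{Scheme (R), $h\to\infty$.} Take $\chi=(\eta,\beta)$ and
\begin{gather*}
\varphi_n=\diag\big(T^{-1/2}\mathrm{Id}_q,\ n^{-1/2}\mathrm{Id}_{d-q}\big),\\
D_n^2(\theta_1,\theta_2)=n|\theta_1-\theta_2|^2+T|\rho(\theta_1)-\rho(\theta_2)|^2,\\
\I_n=\diag\big((\partial_\eta\rho)^\top\Sigma^{-1}\partial_\eta\rho,\ J_{\beta\beta}+H_{\beta\beta}\big).
\end{gather*}
Here $\I_n$ is evaluated at $\theta_0$, and $J_{\beta\beta}$, $H_{\beta\beta}$ are given by \eqref{GJH} with derivatives in $\beta$ at fixed $\eta$.
\end{enumerate}

\subsection{Asymptotic Behavior of the MLE}

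We use the version of $\mathcal L_n$ that is continuous in $\theta$ (see Section \ref{sec4}) and any measurable maximizer. Consistency holds with a Gaussian tail bound.

\begin{thm}\label{thm1}
Assume conditions \ref{A1}--\ref{A3}, and condition \ref{A4} in case (c). In each of the three cases there are $C,c>0$ such that, for all large $n$ and all $r\ge0$,
\[
\PP\big(D_n(\hat\theta_n,\theta_0)\ge r\big)\le Ce^{-cr^2}.
\]
\end{thm}

Fix a small coordinate box around $\theta_0$, and put
\[
\theta_n(u)=\chi^{-1}\big(\chi(\theta_0)+\varphi_nu\big),\qquad
\hat u_n=\varphi_n^{-1}\big(\chi(\hat\theta_n)-\chi(\theta_0)\big),
\]
with $\hat u_n=0$ if $\hat\theta_n$ is outside the box. Our main result is the following.

\begin{thm}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, the eigenvalues of $\I_n$ are bounded away from $0$ and $\infty$ for large $n$. There are random vectors $\Delta_n$ with $\I_n^{-1/2}\Delta_n\Rightarrow\mathcal N(0,\mathrm{Id})$ such that, uniformly for $u$ in compact sets,
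\begin{equation}\label{LAN}
\log\frac{\mathcal L_n(\theta_n(u))}{\mathcal L_n(\theta_0)}=u^\top\Delta_n-\frac12u^\top\I_nu+o_\PP(1).
\end{equation}
Moreover,
\begin{equation}\label{eff}
\hat u_n=\I_n^{-1}\Delta_n+o_\PP(1),
\end{equation}
and $\I_n^{1/2}\hat u_n\Rightarrow\mathcal N(0,\mathrm{Id})$ with convergence of all moments. If $h\to0$, then $\I_n\to\sigma^{-2}G$ in both schemes, so that
\[
\sqrt{nh}\,(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,\sigma^2G^{-1}).
\]
\end{thm}

\begin{rmk}
By Le Cam's third lemma, \eqref{LAN} and \eqref{eff} show that the MLE is regular and attains the bound in H\'ajek's convolution theorem \cite[Chapter II]{IH}. This is the sense in which it is efficient. In particular, both rates in case (c) are optimal. No relation between $n$ and $h$ is imposed beyond condition \ref{A3}.
\end{rmk}

\begin{rmk}\label{remproj}
Differentiating $\pi_\theta$ and integrating by parts gives $\dot\rho=\pi[v\dot f^\top]$. Suppose that $d=q=1$. Then scheme (R) has rate $\sqrt{nh}$ for every sequence of steps. Its information per unit time tends to $\sigma^{-2}\|\dot f\|^2_{L^2(\pi)}$ as $h\to0$. As $h\to\infty$, it tends to $\sigma^{-2}$ times the squared norm of the projection of $\dot f$ on the span of $1/\pi$ and $\Pi/\pi$.
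\end{rmk}

\subsection{Explicit Estimators for a Vanishing Step}

Let $\eps_n=(h+1/T)^{1/8}$. Choose $C^2$ functions $\omega_n:[a,b]\to[0,1]$ that vanish at $a$ and $b$, equal $1$ on $[a+\eps_n,b-\eps_n]$, and satisfy $|\omega_n'|\le C\eps_n^{-1}$ and $|\omega_n''|\le C\eps_n^{-2}$. Let $\tilde\theta_n$ minimize
\[
\tilde\Psi_n(\theta)=\frac1n\sum_{k=0}^{n-1}\big[\omega_nf_\theta^2+\sigma^2(\omega_nf_\theta)'\big](X_{t_k}).
\]
Both $\tilde\Psi_n$ and $\Psi_n$ are minimized over $\overline\Theta$. Contrasts of this kind come from generator-based estimating functions \cite{HS,Sorensen} and weighted score matching \cite{Hyvarinen}. Here the weight removes the regulators, and letting it tend to $1$ preserves efficiency.

\begin{thm}\label{thm3}
Assume conditions \ref{A2} and \ref{A3}, and let $h\to0$. Suppose that $\partial_x^i\partial_\theta^jf$ is continuous for $i\le2$, $j\le3$, $x\in[a,b]$ and $\theta$ near $\overline\Theta$. At $\theta_0$, put
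\[
B=-\frac{\sigma^2}4G^{-1}\pi[\dot f'f'].
\]
Then
\begin{align*}
\sqrt T(\theta_n^{\rm LS}-\theta_0-hB)&=\sigma^2G^{-1}\Delta_n+o_\PP\big(1+\sqrt{nh^3}\big),\\
\sqrt T(\tilde\theta_n-\theta_0)&=\sigma^2G^{-1}\Delta_n+o_\PP(1).
\end{align*}
Thus $\tilde\theta_n$ is efficient. The NLSE has the limit law $\mathcal N(0,\sigma^2G^{-1})$ if $nh^3\to0$, and, when $B\ne0$, only if $nh^3\to0$.
\end{thm}

For diffusions without reflection, the condition $nh^3\to0$ is familiar from \cite{FZ}.

\section{Examples}\label{sec3}

\subsection{A power drift}

Let $a\ge0$ and $f(x,\theta)=-\theta x^\gamma$ with $0<\gamma\le1$, as in \cite{HZ}. For $a=0$ and $\gamma<1$ this drift is not Lipschitz, but conditions \ref{A1} and \ref{A2} hold. Since
\[
\log\frac{\rho_1(\theta)}{\rho_2(\theta)}=\frac{2(b^{\gamma+1}-a^{\gamma+1})}{\sigma^2(\gamma+1)}\,\theta,
\]
condition \ref{A4} holds with $q=1$.

Take $[a,b]=[0,1]$, $\theta_0=0$ and $\gamma=1/2$. The projection in Remark \ref{remproj} is then onto the affine functions. The squared norm of $\sqrt x$ is $1/2$, and that of its projection is $4/9+4/75=112/225$. So, however fast $h$ diverges, scheme (R) asymptotically keeps the fraction $224/225$ of the information in the whole path. Scheme (S) keeps a fraction of order $1/h$.

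For the reflected Ornstein--Uhlenbeck process, $\gamma=1$, we have $B=-\sigma^2\theta_0/(4G)$. The condition $nh^3\to0$ is therefore necessary for the NLSE unless $\theta_0=0$.

\subsection{A polynomial drift}

Let $f(x,\theta)=\theta_1+\theta_2x+\dots+\theta_dx^{d-1}$ with $d\ge2$. If $F$ is a primitive of $\partial_ef$, then $\partial_e\log\pi_\theta=2\sigma^{-2}(F-\pi_\theta[F])$. Hence $\partial_e\rho=0$ means that $F(a)=F(b)=\pi_\theta[F]$. This is impossible for a nonconstant polynomial $F$ of degree at most two. So $q=2$ everywhere, and we may take $\eta=\rho$. In case (c),
\[
\sqrt{nh}\big(\rho(\hat\theta_n)-\rho(\theta_0)\big)\Rightarrow\mathcal N(0,\Sigma(\theta_0)),
\]
while the optimal rate for the other $d-2$ coordinates is $\sqrt n$.

\section{Proofs of the Main Results}\label{sec4}

Let $\Theta_1$ be a small compact neighbourhood of $\overline\Theta$. Since $f_\theta=\frac{\sigma^2}2(\log\pi_\theta)'$ almost everywhere, condition \ref{A2} gives $\pi_\theta\ne\pi_{\theta_0}$ on $\overline\Theta\setminus\{\theta_0\}$ and $\partial_e\pi_{\theta_0}\ne0$ for $e\neq0$. By compactness we may take $\Theta_1$ so small that
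\begin{equation}\label{ident}
\|\pi_\theta-\pi_{\theta_0}\|_{L^1}\ge c|\theta-\theta_0|,\qquad\theta\in\Theta_1 .
\end{equation}
Constants and error terms below are uniform in $\theta\in\Theta_1$ and $x\in[a,b]$. We write $\|\cdot\|_m$ and $\|\cdot\|_{\psi_2}$ for the $L^m$ norm and the sub-Gaussian norm under $\PP_{\theta,x}$, where $m<\infty$ is arbitrary and constants may depend on it. The semigroup of $X$ is $P_t$.

We use two standard facts. First, $X$ is the image of $x+w$, where $w=X-x-L+R$, under the Skorokhod map on $[a,b]$, and this map is Lipschitz in the supremum norm \cite{KLRS}. Second, the stationary process is reversible. Time reversal on $[0,t]$ leaves $K_t$ unchanged, because $L_t$ and $R_t$ are limits of normalized occupation times near the barriers.

Let $\Q_x$ be the law for $f=0$, under which $w/\sigma$ is a Brownian motion. On $[0,t]$ the density of $\PP_{\theta,x}$ with respect to $\Q_x$ is
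\[
Z_t(\theta)=\exp\Big(\frac1{\sigma^2}\int_0^tf_\theta(X_s)\dd w_s-\frac1{2\sigma^2}\int_0^tf_\theta^2(X_s)\dd s\Big).
\]
By condition \ref{A1}, $Z_t$ and $1/Z_t$ are $C^1$ in $\theta$ with values in every $L^m(\Q_x)$, uniformly in $x$ and bounded $t$. We have $\dot Z_t=Z_tM_t$, where
\[
M_t(\theta)=\frac1{\sigma^2}\int_0^t\dot f_\theta(X_s)\big(\dd w_s-f_\theta(X_s)\dd s\big).
\]
Under $\PP_{\theta,x}$ this equals $\sigma^{-1}\int_0^t\dot f_\theta(X_s)\dd W_s$.

Let $Y_k=(X_{t_{k+1}},\delta K_{t_k})$ in scheme (R), and $Y_k=X_{t_{k+1}}$ in scheme (S). The density of $Y_0$ relative to its law under $\Q_x$, and its score, satisfy
\begin{equation}\label{score}
p_\theta=\E^\Q_x[Z_h(\theta)\mid Y_0],\qquad
s_\theta=\frac{\dot p_\theta}{p_\theta}=\E_{\theta,x}[M_h(\theta)\mid Y_0],\qquad
\|s_\theta\|_m\le C\sqrt h .
\end{equation}
The likelihood $\mathcal L_n(\theta)=\prod_kp_\theta(X_{t_k},Y_k)$ is the conditional $\Q_x$-expectation of $Z_T(\theta)$ given the data. By Jensen's inequality it has all negative moments, so $\log\mathcal L_n$ is $C^1$ with values in every $L^m$. By Fubini's theorem and Morrey's inequality, $\log\mathcal L_n$ has a continuous version with paths in $W^{1,m}_{\rm loc}$. This is the version we use.

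\begin{lem}\label{lemmin}
There are $c_0\in(0,1)$, a smooth compactly supported probability density $U$ on $\R^2$, and probability measures $\nu_\theta$ on $[a,b]$ such that
\[
\PP_{\theta,x}(X_2\in\dd y,\ K_2\in\dd\kappa)\ge c_0\,\nu_\theta(\dd y)\,U(\kappa)\dd\kappa .
\]
Consequently $\|P_tg-\pi_\theta[g]\|_\infty\le Ce^{-ct}\|g\|_\infty$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemmin}}. Put $l=b-a$ and
\[
\mathcal A=[a+l/3,\,a+2l/3],\qquad\mathcal S=[3l,6l]^2,\qquad\mathcal B=\mathcal A\times\mathcal S .
\]
We first show that
\begin{equation}\label{box}
\Q_x\big((X_1,K_1)\in E\big)\ge c|E|\quad\text{for all Borel }E\subset\mathcal B .
\end{equation}
For $\gamma\in\R^3$, let $w_\gamma$ be the piecewise linear path from $0$ with increments $-\gamma_1,\gamma_2,-\gamma_3$ on the three thirds of $[0,1]$. If $\gamma\in\Gamma=[2l,8l]^2\times[l/4,3l/4]$, this driving path gives
\begin{equation}\label{affine}
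(X_1,L_1,R_1)=(b-\gamma_3,\ \gamma_1-x+a,\ \gamma_2-l).
\end{equation}
The image of $\Gamma$ under this isometry contains a fixed neighbourhood of $\mathcal B$.

Cut $[0,1]$ into $240$ equal intervals. On each, the reflected path driven by $w_\gamma$ oscillates by at most $l/10$. Consider all driving paths in a ball of small fixed radius around $w_\gamma$. On each interval there is a barrier that none of their reflected paths touches, so the increment of $K$ is a fixed linear function of the increment of $L-R=X-x-w$. Hence $w\mapsto(X_1,K_1)$ is Lipschitz on this ball, uniformly in $\gamma\in\Gamma$ and $x$.

Under $\Q_x$ we have $w=w_\gamma+w^0$, where $\gamma$ is a nondegenerate Gaussian vector and $w^0$ is an independent concatenation of three Brownian bridges. Condition on $w^0$ with $\|w^0\|_\infty\le\eps$, an event of positive probability. For small $\eps$, the map $\gamma\mapsto(X_1,K_1)$ is uniformly Lipschitz on $\Gamma$ and lies within $C\eps$ of \eqref{affine}. By Brouwer's fixed point theorem its image contains $\mathcal B$. A Lipschitz map increases volume by at most a constant factor, so the preimage of $E$ has volume at least $c|E|$. This proves \eqref{box}.

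Now let $p_\theta$ be the density \eqref{score} in scheme (R) with $h=1$, chosen jointly measurable in the starting point and the observation. Since $\E_x^\Q[1/p_\theta]\le C$, Markov's inequality and \eqref{box} show that, for a small fixed $\eps$, the set $E_x=\mathcal B\cap\{p_\theta(x,\cdot)\ge\eps\}$ fills at least $11/12$ of $\mathcal B$. On $E_x$, the law of $(X_1,K_1)$ under $\PP_{\theta,x}$ dominates a fixed multiple of Lebesgue measure.

Let $\mathcal A_1$ be the set of $y_1\in\mathcal A$ for which $\{(y,\kappa)\in\mathcal B:(y_1,\kappa)\in E_y\}$ fills at least $5/6$ of $\mathcal B$. It does not depend on $x$, and $|\mathcal A_1|\ge|\mathcal A|/2$ by Markov's inequality. For $\kappa_1$ in a small fixed square $\mathcal S_1$ around $(9l,9l)$, we have $|\mathcal S\cap(\kappa_1-\mathcal S)|\ge|\mathcal S|/2$. Thus, for $(y_1,\kappa_1)\in\mathcal A_1\times\mathcal S_1$,
\[
\int_{\mathcal B}\mathbf 1_{E_x}(y,\kappa)\,\mathbf 1_{E_y}(y_1,\kappa_1-\kappa)\,\dd y\,\dd\kappa\ge\Big(\frac12-\frac1{12}-\frac16\Big)|\mathcal B| .
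\]
By the Markov property at time $1$, the law of $(X_2,K_2)$ dominates a fixed multiple of Lebesgue measure on $\mathcal A_1\times\mathcal S_1$. Take $\nu_\theta$ uniform on $\mathcal A_1$ and $U$ supported in $\mathcal S_1$. The last assertion is Doeblin's theorem.
\hfill$\square$

\begin{lem}\label{lemconc}
For $g\in\mathbb B$ and $T\ge1$,
\begin{equation}\label{lln}
\Big\|\frac1n\sum_{k=0}^{n-1}g(X_{t_k})-\pi_\theta[g]\Big\|_{\psi_2}\le\frac{C\|g\|_\infty}{\sqrt{n\wedge T}} .
\end{equation}
For all $t$,
\begin{equation}\label{Kmart}
K_t-t\rho(\theta)=\sigma\int_0^tv_\theta(X_s)\dd W_s-\int_{X_0}^{X_t}v_\theta(y)\dd y,
\end{equation}
so $\|K_t-t\rho(\theta)\|_{\psi_2}\le C\sqrt t$ for $t\ge1$. For $t\le1$ we have $\|X_t-X_0\|_m\le C\sqrt t$. Under the stationary law, $X_t-X_0=\sigma W_t+o(\sqrt t)$ in $L^m$ as $t\to0$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemconc}}. Let $j=\lceil1/h\rceil\le n$, and split the sum according to the residue of $k$ modulo $j$. Each part has at most $2n/j$ terms, with spacing $jh\ge1$. By Lemma \ref{lemmin}, the solution $\sum_{i\ge0}P_{ijh}(g-\pi_\theta[g])$ of the Poisson equation is bounded by $C\|g\|_\infty$. Each centred part is therefore a martingale with bounded increments plus a bounded term. By Azuma's inequality its sub-Gaussian norm is at most $C\|g\|_\infty\sqrt{n/j}$. Adding the $j$ parts gives \eqref{lln}.

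The function $v_\theta$ is Lipschitz, with $v_\theta(a)=(-1,0)^\top$, $v_\theta(b)=(0,1)^\top$ and $\frac{\sigma^2}2v_\theta'+f_\theta v_\theta=\rho(\theta)$ almost everywhere. It\^o's formula for a primitive of $v_\theta$ gives \eqref{Kmart}.

The Lipschitz property of the Skorokhod map gives $|X_t-X_0|\le C\sup_{s\le t}|w_s|$, and hence the moment bound. Finally, $X_t-X_0-\sigma W_t=O(t)$ unless a barrier is hit by time $t$. The stationary probability of this event tends to zero, and H\"older's inequality gives the last claim.
\hfill$\square$

\medskip
For large $h$, the bound in \eqref{score} is too weak by a factor $\sqrt h$ in the directions that leave $\rho$ unchanged. The next lemma gives the correct size.

\begin{lem}\label{lemscore}
Let $h\to\infty$. In scheme (S), $s_\theta=(\dot\pi_\theta/\pi_\theta)(X_h)+O(e^{-ch})$. In scheme (R), put $z=h^{-1/2}(K_h-h\rho(\theta))$. Then the law of $(X_h,z)$ converges in total variation to $\pi_\theta\otimes\mathcal N(0,\Sigma(\theta))$, and uniformly over unit vectors $e$,
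\[
\big\|e^\top s_\theta-\psi_e(X_h,z)\big\|_m=o(1)\big(1+\sqrt h\,|\partial_e\rho|\big),
\]
where, with all coefficients evaluated at $\theta$,
\begin{align*}
\psi_e(y,z)={}&\sqrt h\,(\partial_e\rho)^\top\Sigma^{-1}z+\partial_e\log\pi_\theta(y)\\
&+\frac12z^\top\Sigma^{-1}(\partial_e\Sigma)\Sigma^{-1}z-\frac12\tr(\Sigma^{-1}\partial_e\Sigma).
\end{align*}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemscore}}. \emph{Step 1: the tilted semigroup.} For $\zeta\in\mathbb C^2$ near $0$, let
\[
\mathsf A_tg(x)=\E_{\theta,x}\big[e^{\zeta^\top K_t}g(X_t)\big].
\]
Call a quantity \emph{regular} if it is $C^1$ in $(\theta,\zeta)$, holomorphic in $\zeta$, and uniformly bounded together with its first derivatives. By Cauchy's formula, its $\theta$-derivative is then holomorphic in $\zeta$ too.

The kernel $\mathsf A_t(x,y)$ is the transition density under $\Q_x$ times $\E_x^\Q[e^{\zeta^\top K_t}Z_t\mid X_t=y]$. For $1\le t\le2$ that transition density is bounded, and $K_t$ has all exponential moments by \eqref{Kmart} with $f=0$. So $\mathsf A_t(x,\cdot)$ is regular with values in $L^2[a,b]$, uniformly in $x$. By reversibility $\mathsf A_t$ is symmetric for the bilinear form $\pi_\theta[g_1g_2]$, and therefore
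\[
\mathsf A_{2t}(x,y)=\pi_\theta(y)\int_a^b\mathsf A_t(x,u)\mathsf A_t(y,u)\frac{\dd u}{\pi_\theta(u)} .
\]
By the Cauchy--Schwarz inequality, the kernel of $\mathsf A_t$ is regular in the supremum norm for $2\le t\le4$.

At $\zeta=0$, Lemma \ref{lemmin} gives $\|\mathsf A_2^j-\pi_\theta[\cdot]\|\le2(1-c_0)^j$ on $\mathbb B$. The resolvent is thus uniformly bounded outside the discs $\{|\lambda|<1-c_0/2\}$ and $\{|\lambda-1|<c_0/4\}$. This persists for $\zeta$ in a fixed neighbourhood of $0$. Integrating the resolvent around the two discs gives
\[
\mathsf A_2^j=e^{2j\Lambda(\zeta)}\mathsf P+\mathsf N^j .
\]
Here $\Lambda$ and the rank-one projection $\mathsf P$ are regular, $\Lambda(0)=0$, and $\mathsf N^j$ and its $\theta$-derivative are $O(e^{-cj})$. Write $h=2j+t$ with $2\le t<4$, and apply this identity to $\mathsf A_t(\cdot,y)$. We obtain
\begin{equation}\label{spec}
\mathsf A_h(x,y)=e^{h\Lambda(\zeta)}\,\Xi(\zeta;x,y)+O(e^{-ch}),\qquad\Xi(0;x,y)=\pi_\theta(y),
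\end{equation}
where $\Xi$ is regular uniformly in $h,x,y$, and the $\theta$-derivative of the remainder is also $O(e^{-ch})$. Taking $\zeta=0$ proves the assertion for scheme (S).

By \eqref{spec}, $h^{-1}\log\E_{\theta,x}e^{\zeta^\top K_h}\to\Lambda(\zeta)$ uniformly near $0$, so the derivatives at $0$ converge. Computing the mean and covariance of $K_h$ from \eqref{Kmart}, we get
\begin{equation}\label{taylor}
\begin{aligned}
\Lambda(\zeta)&=\rho^\top\zeta+\tfrac12\zeta^\top\Sigma\zeta+O(|\zeta|^3),\\
\partial_e\Lambda(\zeta)&=(\partial_e\rho)^\top\zeta+\tfrac12\zeta^\top(\partial_e\Sigma)\zeta+O(|\zeta|^3).
\end{aligned}
\end{equation}

\emph{Step 2: removal of the singular part and of high frequencies.} Let $\mu$ be the law of $(X_h,K_h)$, so that $\partial_e\mu=(e^\top s_\theta)\mu$. It has a singular part, since a barrier may not be hit. Let $\mathsf M(x;\dd y,\dd\kappa)$ be the law of $(X_2,K_2)$. We compose such kernels by adding the $\kappa$-components. The norm of a kernel is the supremum over $x$ of its total variation, and a hat denotes the Fourier transform in $\kappa$.

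By Lemma \ref{lemmin}, $\mathsf M=c_0\nu_\theta\otimes U+\mathsf M_0$ with $\|\mathsf M_0\|=1-c_0$. Telescoping gives
\[
\big\|\hat{\mathsf M}(\xi)^r-\hat{\mathsf M}_0(\xi)^r\big\|\le r|\hat U(\xi)|\big(1-c_0+c_0|\hat U(\xi)|\big)^{r-1}.
\]
Fix a small $\eps>0$. The function $\hat U$ is integrable, and $\sup|\hat U|<1$ outside $[-\eps,\eps]^2$. Hence $\mathsf M^r$ is the sum of a kernel of norm $O(e^{-cr})$ and a kernel whose Fourier transform has integrated norm $O(e^{-cr})$ outside $[-\eps,\eps]^2$.

This property is preserved by composition with kernels of bounded norm. It therefore holds for $\mu$, with $h$ in place of $r$. It also holds for $\partial_e\mu$: by the product rule this is a sum of $j+1$ terms, each consisting of a factor $\mathsf M^r$ with $r\ge(j-1)/2$ composed with kernels of bounded norm.

Write $\kappa=h\rho+\sqrt h\,z$ and let $\mathcal Z=\{(y,\kappa):|z|\le\log h\}$, a set of volume $O(h\log^2h)$. By Fourier inversion and \eqref{spec}, on $\mathcal Z$ the measures $\mu$ and $\partial_e\mu$ are within $O(e^{-ch})$ in total variation of the measures with densities
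\begin{align*}
\mathsf m(y,\kappa)&=\frac1{(2\pi)^2}\int_{[-\eps,\eps]^2}e^{h\Lambda(i\xi)-i\xi^\top\kappa}\,\Xi(i\xi)\,\dd\xi,\\
\mathsf m_e(y,\kappa)&=\frac1{(2\pi)^2}\int_{[-\eps,\eps]^2}e^{h\Lambda(i\xi)-i\xi^\top\kappa}\,\big(h\,\Xi\,\partial_e\Lambda+\partial_e\Xi\big)(i\xi)\,\dd\xi .
\end{align*}

\emph{Step 3: relative error on $\mathcal Z$.} Shift the contour from $\zeta=i\xi$ to
\[
\zeta=h^{-1/2}(\Sigma^{-1}z+i\tau),\qquad\tau\in[-\eps\sqrt h,\eps\sqrt h]^2 .
\]
On the connecting faces, $|\mathrm{Im}\,\zeta|\ge\eps$ and $|\mathrm{Re}\,\zeta|\le Ch^{-1/2}\log h$. By \eqref{taylor} they contribute $O(e^{-ch})$ if $\eps$ is small. On the new contour,
\[
h\Lambda(\zeta)-\zeta^\top\kappa=-\tfrac12z^\top\Sigma^{-1}z-\tfrac12\tau^\top\Sigma\tau+O\big(h^{-1/2}(|z|+|\tau|)^3\big).
\]
For small $\eps$ the last term is at most $C+\frac14\tau^\top\Sigma\tau$ in modulus. Also $\Xi=\pi_\theta(y)+O(|\zeta|)$ and $\partial_e\Xi=\partial_e\pi_\theta(y)+O(|\zeta|)$.

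Insert these estimates and the second line of \eqref{taylor}, and integrate against the Gaussian weight in $\tau$, which has mean $0$ and covariance $\Sigma^{-1}$. Let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density and $r_h=h^{-1/2}\log^5h$. Uniformly on $\mathcal Z$,
\begin{align*}
\mathsf m&=h^{-1}\phi_\Sigma(z)\pi_\theta(y)\big(1+O(r_h)\big),\\
\mathsf m_e&=h^{-1}\phi_\Sigma(z)\pi_\theta(y)\big(\psi_e(y,z)+O(r_h)(1+\sqrt h\,|\partial_e\rho|)\big).
\end{align*}
The exponentially small errors are absorbed because $\phi_\Sigma(z)\ge e^{-C\log^2h}$ on $\mathcal Z$. The first formula gives the convergence in total variation. Together they give
\[
\mathsf m_e/\mathsf m=\psi_e+O(r_h\log^2h)\big(1+\sqrt h\,|\partial_e\rho|\big)\quad\text{on }\mathcal Z .
\]

\emph{Step 4: conclusion.} On $\mathcal Z$ we have $|\mathsf m_e/\mathsf m|\le Ch$. By Step 2, $(e^\top s_\theta-\mathsf m_e/\mathsf m)\mathbf 1_{\mathcal Z}$ is then $O(e^{-ch})$ in $L^1(\mu)$. By \eqref{score} it is $O(h)$ in every $L^m(\mu)$. By interpolation it is exponentially small in every $L^m(\mu)$.

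Finally, Lemma \ref{lemconc} gives $\mu(\mathcal Z^c)\le Ce^{-c\log^2h}$, while $s_\theta$ and $\psi_e$ are $O(\sqrt h)$ in $L^{2m}(\mu)$. Their $L^m$ norms on $\mathcal Z^c$ therefore tend to zero.
\hfill$\square$

\medskip
Cover $\overline\Theta$ by finitely many subsets of $\Theta_1$, each a small closed box in local coordinates $\chi$ of the type specified in (a), (b) or (c). One of them is the box around $\theta_0$. In case (c), $\partial_\eta\rho$ has rank $q$, so we may assume that $\eta\mapsto\rho$ is bi-Lipschitz on each box. In all cases we then have, on each box,
\begin{equation}\label{metric}
D_n(\theta_1,\theta_2)\asymp\big|\varphi_n^{-1}(\chi(\theta_1)-\chi(\theta_2))\big| .
\end{equation}
Let $\bar s_\theta=\sqrt n\,\varphi_n\nabla_\chi\log p_\theta$ be the normalized score in these coordinates.

\begin{lem}\label{lemdqm}
Under the assumptions of Theorem \ref{thm1}, the following hold.
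\begin{enumerate}[1.]
\item On every box, $\|\bar s_\theta\|_m\le C$ for all large $n$.
\item If $u_n$ is bounded and $\theta_n=\theta_n(u_n)$, then
\[
\sup_x\E_x^\Q\big|\bar s_{\theta_n}\sqrt{p_{\theta_n}}-\bar s_{\theta_0}\sqrt{p_{\theta_0}}\big|^2\to0 .
\]
\item Under the stationary law, $\E[\bar s_{\theta_0}\bar s_{\theta_0}^\top]-\I_n\to0$. If $h\to0$, then also $\E|\bar s_{\theta_0}-h^{-1/2}M_h|^2\to0$ and $\I_n\to\sigma^{-2}G$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemdqm}}. In case (a), $\bar s_\theta=h^{-1/2}s_\theta$ and assertion 1 is \eqref{score}. In the other cases it follows from Lemmas \ref{lemconc} and \ref{lemscore}. Indeed, in case (c) the $\eta$-scores are divided by $\sqrt h$, and $\partial_\beta\rho=0$.

By assertion 1, the laws of $Y_0$ under $\theta_n$ and $\theta_0$ are within $Cn^{-1/2}$ in total variation. Thus $p_{\theta_n}/p_{\theta_0}\to1$ in probability. We claim that also $\bar s_{\theta_n}-\bar s_{\theta_0}\to0$ in probability, uniformly in $x$. In case (a),
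\[
\bar s_{\theta_n}p_{\theta_n}-\bar s_{\theta_0}p_{\theta_0}=h^{-1/2}\,\E_x^\Q\big[(Z_hM_h)(\theta_n)-(Z_hM_h)(\theta_0)\mid Y_0\big].
\]
This tends to zero in $L^1(\Q_x)$, since $Z_h(\theta_n)-Z_h(\theta_0)=o(1)$ and $M_h(\theta_n)-M_h(\theta_0)=o(\sqrt h)$ in $L^2(\Q_x)$. The claim follows. In cases (b) and (c) it follows from Lemma \ref{lemscore}: the coefficients there are continuous in $\theta$, and in case (c) the two values of $z$ differ by $\sqrt h\,|\rho(\theta_n)-\rho(\theta_0)|=O(n^{-1/2})$.

Hence, for $\eps>0$, the event $\{|\bar s_{\theta_n}\sqrt{p_{\theta_n}/p_{\theta_0}}-\bar s_{\theta_0}|>\eps\}$ has vanishing probability under both $\theta_0$ and $\theta_n$. By the fourth moment bound, its contribution to the expectation in assertion 2 vanishes. Its complement contributes at most $\eps^2$. This proves assertion 2.

The first part of assertion 3 holds by definition in case (a). Otherwise it follows from Lemma \ref{lemscore} and uniform integrability. In the limit in case (c), $X_h$ and $z$ are independent and the centred quadratic forms in $z$ have covariance $H_{\beta\beta}$. The off-diagonal block vanishes because the $\eta$-scores are odd in $z$ and the $\beta$-scores are even.

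Now let $h\to0$. Under the stationary law, $\E|g(X_t)-g(X_0)|^2\to0$ as $t\to0$ for continuous $g$, and hence by density for all $g\in L^2(\pi)$. With Lemma \ref{lemconc}, this gives
\[
M_h=\sigma^{-2}\dot f_{\theta_0}(X_0)(X_h-X_0)+o(\sqrt h)\quad\text{in }L^2 .
\]
The leading term is observed in both schemes, so \eqref{score} gives $s_{\theta_0}=M_h+o(\sqrt h)$ in $L^2$. Finally, $\E[M_hM_h^\top]=h\sigma^{-2}G$.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}}. Let $V(\theta)=\mathcal L_n(\theta)/\mathcal L_n(\theta_0)$. For any event $E$ determined by the data, the Cauchy--Schwarz inequality gives
\[
\E V(\theta)^{1/2}\le\PP_{\theta_0}(E)^{1/2}+\PP_\theta(E^c)^{1/2}.
\]
Take for $E$ the event that the empirical frequency of the set $\{\pi_\theta>\pi_{\theta_0}\}$ is closer to its $\pi_\theta$-measure than to its $\pi_{\theta_0}$-measure. By \eqref{ident} and \eqref{lln}, both probabilities are at most $2\exp(-c(n\wedge T)|\theta-\theta_0|^2)$. In scheme (R) we may instead take the event that $K_T/T$ is closer to $\rho(\theta)$ than to $\rho(\theta_0)$, which gives $2\exp(-cT|\rho(\theta)-\rho(\theta_0)|^2)$. Using the better bound, in all cases
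\begin{equation}\label{aff}
\E V(\theta)^{1/2}\le Ce^{-cD_n^2(\theta,\theta_0)},\qquad\theta\in\Theta_1 .
\end{equation}

Rescale each box by $\varphi_n^{-1}$ and cut it into cells with sides in $[1,2]$. In the rescaled variable, the gradient of $\log V$ is
\[
S_\theta=n^{-1/2}\sum_{k=0}^{n-1}\bar s_\theta(X_{t_k},Y_k).
\]
Under $\PP_\theta$ this is a martingale sum. All its moments are bounded, by Burkholder's inequality and Lemma \ref{lemdqm}. Take $m=d+1$. Morrey's inequality for $V^{1/(2m)}$ on a cell $\mathcal C$ gives
\[
\sup_{\mathcal C}V^{1/2}\le C\int_{\mathcal C}V^{1/2}(1+|S_\theta|^m).
\]
By H\"older's inequality,
\begin{equation}\label{grad}
\E\big[V^{1/2}|S_\theta|^m\big]\le\big(\E V^{1/2}\big)^{1/2}\big(\E_\theta|S_\theta|^{4m}\big)^{1/4}.
\end{equation}
With \eqref{aff}, this gives $\PP(\sup_{\mathcal C}V\ge1)\le C\exp(-c\inf_{\mathcal C}D_n^2(\cdot,\theta_0))$.

By \eqref{metric}, the cells have bounded $D_n$-diameter. Also, at most $C(1+r)^d$ of them meet $\{D_n(\cdot,\theta_0)\le r\}$, since that set has $D_n$-diameter at most $2r$. As $V(\hat\theta_n)\ge1$, summing over the cells that meet $\{D_n(\cdot,\theta_0)\ge r\}$ proves the theorem.
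\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}}. The matrices $\I_n$ are bounded, so it suffices to argue along subsequences on which $\I_n\to\I$. Put $\Delta_n=S_{\theta_0}$. Its predictable covariance is $n^{-1}\sum_kg_n(X_{t_k})$, where the functions $g_n(x)=\E_{\theta_0,x}[\bar s_{\theta_0}\bar s_{\theta_0}^\top]$ are uniformly bounded. By \eqref{lln} and Lemma \ref{lemdqm} it tends to $\I$ in probability. Lyapunov's condition holds by the same lemma, so $\Delta_n\Rightarrow\mathcal N(0,\I)$.

Fix $u$ and put $\alpha_k=\sqrt{p_{\theta_n(u)}/p_{\theta_0}}(X_{t_k},Y_k)-1$. We have
\[
\sqrt{p_{\theta_n(u)}}-\sqrt{p_{\theta_0}}=\frac1{2\sqrt n}\int_0^1u^\top\bar s_{\theta_n(tu)}\sqrt{p_{\theta_n(tu)}}\,\dd t .
\]
Assertion 2 of Lemma \ref{lemdqm} therefore gives
\[
\sum_k\E\Big(\alpha_k-\frac{u^\top\bar s_{\theta_0}(X_{t_k},Y_k)}{2\sqrt n}\Big)^2\to0 .
\]
Write $\E_k$ for conditional expectation given the past at time $t_k$. It follows that, in probability, $\max_k|\alpha_k|\to0$, both $\sum\alpha_k^2$ and $\sum\E_k\alpha_k^2$ tend to $u^\top\I u/4$, and $2\sum(\alpha_k-\E_k\alpha_k)-u^\top\Delta_n\to0$. Since $\E_k(1+\alpha_k)^2=1$, we have $2\E_k\alpha_k=-\E_k\alpha_k^2$. Hence
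\[
\log V(\theta_n(u))=2\sum\alpha_k-\sum\alpha_k^2+o_\PP(1)=u^\top\Delta_n-\tfrac12u^\top\I u+o_\PP(1).
\]
By \eqref{grad} and Morrey's inequality, a H\"older norm of $u\mapsto V(\theta_n(u))^{1/(2m)}$ is tight on each ball. The expansion is therefore uniform on compact sets, which proves \eqref{LAN}.

Since $\E V=1$, the variables $V^{1/2}$ are uniformly integrable, and so $\E V(\theta_n(u))^{1/2}\to\exp(-u^\top\I u/8)$. By \eqref{metric} and \eqref{aff} this limit is at most $Ce^{-c|u|^2}$. Letting $|u|\to\infty$ shows that $\I\ge8c\,\mathrm{Id}$, with $c$ independent of the subsequence.

By Theorem \ref{thm1} and \eqref{metric}, $\hat\theta_n$ lies in the box around $\theta_0$ with probability tending to one, and $\hat u_n$ has uniformly Gaussian tails. Comparing \eqref{LAN} at the two tight points $\hat u_n$ and $\I_n^{-1}\Delta_n$ gives
\[
(\hat u_n-\I_n^{-1}\Delta_n)^\top\I_n(\hat u_n-\I_n^{-1}\Delta_n)\le o_\PP(1),
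\]
which is \eqref{eff}. The tail bound gives convergence of moments. The statement for $h\to0$ follows from assertion 3 of Lemma \ref{lemdqm}.
\hfill$\square$

\medskip
In the rest of this section $f$, $\dot f$, $\pi$, $P_t$ and $M_t$ are taken at $\theta_0$.

\begin{lem}\label{lemriem}
Let $h\le1\le T$, let $g\in\mathbb B$, and let $\phi$ be Lipschitz. Then
\[
\frac1T\sum_{k=0}^{n-1}g(X_{t_k})\int_{t_k}^{t_{k+1}}\big(\phi(X_t)-\phi(X_{t_k})\big)\dd t-\frac1h\int_0^h\pi\big[g(P_t\phi-\phi)\big]\dd t
\]
has $L^2$ norm at most $C\|g\|_\infty\mathrm{Lip}(\phi)\sqrt{h/T}$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lemriem}}. Assume $\|g\|_\infty=\mathrm{Lip}(\phi)=1$. By Lemma \ref{lemconc} each summand is $O(h^{3/2})$ in $L^2$. After subtracting conditional means, the first term is thus $O(\sqrt n\,h^{3/2}/T)=O(h/\sqrt T)$. The conditional means contribute $n^{-1}\sum_kg_h(X_{t_k})$, where $g_h=h^{-1}g\int_0^h(P_t\phi-\phi)\dd t$. Since $\|g_h\|_\infty\le C\sqrt h$, the result follows from \eqref{lln}.
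\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}}. The difference $T^{-1/2}M_T-\Delta_n$ is a martingale sum. By \eqref{lln} and assertion 3 of Lemma \ref{lemdqm}, it tends to zero in $L^2$.

\emph{The NLSE.} Put $e_k=\sigma\delta W_{t_k}+\int_{t_k}^{t_{k+1}}(f(X_t)-f(X_{t_k}))\dd t$. Then
\[
\Psi_n(\theta)-\Psi_n(\theta_0)=\frac2T\sum_k(f-f_\theta)(X_{t_k})\,e_k+\frac1n\sum_k(f_\theta-f)^2(X_{t_k}).
\]
For $g\in\mathbb B$ we have $\|T^{-1}\sum_kg(X_{t_k})e_k\|_m\le C\|g\|_\infty(T^{-1/2}+h^{1/2})$. With \eqref{lln}, this shows that the displayed function and its first three $\theta$-derivatives converge in $L^m$, uniformly in $\theta$, to those of $\pi[(f_\theta-f)^2]$. By Morrey's inequality the convergence holds in probability in $C^2(\overline\Theta)$. The limit has its unique minimum at $\theta_0$, with Hessian $2G$. So the NLSE is consistent, and Taylor's formula gives
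\[
\theta_n^{\rm LS}-\theta_0=\big(G^{-1}+o_\PP(1)\big)\frac1T\sum_k\dot f(X_{t_k})\,e_k .
\]
The Brownian part of the sum is $\sigma^2M_T+o_\PP(\sqrt T)$. By reversibility and Lemma \ref{lemconc}, under the stationary law,
\begin{align*}
\pi\big[\dot f(P_tf-f)\big]&=-\tfrac12\E\big[(\dot f(X_t)-\dot f(X_0))(f(X_t)-f(X_0))\big]\\
&=-\tfrac12\sigma^2t\,\pi[\dot f'f']+o(t).
\end{align*}
By Lemma \ref{lemriem}, the other part of the sum, divided by $T$, is $hGB+o(h)+o_\PP(T^{-1/2})$. This proves the first expansion.

\emph{The estimator $\tilde\theta_n$.} We have $\sigma^2\pi'=2f\pi$, and $\omega_n$ vanishes at the barriers. Integration by parts gives
\[
\pi\big[\omega_nf_\theta^2+\sigma^2(\omega_nf_\theta)'\big]=\pi\big[\omega_n(f_\theta-f)^2\big]-\pi[\omega_nf^2].
\]
By \eqref{lln}, $\tilde\Psi_n$ differs from this by $O(\eps_n^{-1}T^{-1/2})=o(1)$ in $L^m$, and the same holds for three $\theta$-derivatives. As above, $\tilde\theta_n$ is consistent and
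\[
\tilde\theta_n-\theta_0=-\big(G^{-1}+o_\PP(1)\big)\frac1n\sum_k\phi_n(X_{t_k}),\qquad
\phi_n=\omega_n\dot ff+\frac{\sigma^2}2(\omega_n\dot f)' .
\]
Apply Lemma \ref{lemriem} with $g=1$; its second term vanishes by invariance. The average may thus be replaced by $T^{-1}\int_0^T\phi_n(X_t)\dd t$, with an error $O(\eps_n^{-2}\sqrt{h/T})=o(T^{-1/2})$. In It\^o's formula for a primitive of $\omega_n\dot f$ the regulators do not appear, and we get
\[
\int_0^T\phi_n(X_t)\dd t=-\sigma\int_0^T(\omega_n\dot f)(X_t)\dd W_t+O(1)=-\sigma^2M_T+o_\PP(\sqrt T).
\]
The last step uses Lemma \ref{lemmin} and $\pi[(1-\omega_n)^2]\to0$. This proves the second expansion.
\hfill$\square$

\section{Conclusion}\label{sec5}

For a diffusion reflected at two barriers, the MLE is efficient at vanishing, bounded and diverging steps, with or without the regulators. The value of the regulators depends on the step. They add nothing to first order as $h\to0$, and they improve the rate by a factor $\sqrt h$ in $q\le2$ directions as $h\to\infty$. The NLSE is efficient at high frequency only as long as its bias, which is generically of order $h$, is negligible.

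We have assumed that $\sigma$ is known, and the MLE must in general be computed numerically. The proofs use the compactness of $[a,b]$, so they do not cover a single barrier. We also leave open case (c) at points where the rank of $\dot\rho$ changes.

\end{document}
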